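# A Necessary and Sufficient Condition for Dimension-Free Convergence of Variable Metric Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W_0,W_1,\dots$ be arbitrary symmetric positive definite $n\times n$ matrices, used as the inverse metrics of a proximal method on $n$ blocks of variables, each block lying in a Hilbert space of unrestricted dimension. We prove that the method generates a minimizing sequence for every closed proper convex function if and only if some nonsummable sequence $\theta_k\ge0$ satisfies $\sum_{k>j}\theta_k^2W_k^{-1}\preceq(W_0+\dots+W_j)^{-1}$ for all $j$. This condition is equivalent to a weighted Hardy inequality. Its sufficiency holds in every dimension and extends to bundle and line search methods. Its necessity is shown with a nonsmooth function of infinitely many variables. We also determine the dimension-free worst-case error after $N$ proximal steps, up to a power depending only on $n$, and obtain an exact series test for metrics restricted only by eigenvalue bounds. Finally, an example in the plane disproves a convergence statement of Birge, Qi, and Wei.

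**Key Words.** Nonsmooth convex minimization, Variable metric, Minimizing sequence, Hardy inequality, Convergence rate.

**AMS Classification.** 90C25, 90C53, 26D15.

## 1. Introduction

Convergence proofs for variable metric methods usually assume that the objective has bounded level sets or that the metrics remain comparable to one another. Without such assumptions, small subgradients say little about function values. Examples of Rockafellar [13] and Todd [16] show that a convex function $f$ can have a sequence $\{x_k\}$ such that:

- $\{f(x_k)\}$ is decreasing;
- $g_k\to0$ for some $g_k\in\partial f(x_k)$;
- $\lim_k f(x_k)>\inf f$.

Auslender and Crouzeix [2] studied the functions whose stationary sequences are all minimizing. Birge, Qi, and Wei [4] named the above behavior the Rockafellar–Todd (RT) phenomenon and asked which *algorithms* avoid it on every convex function. We use the name for nonsmooth functions as well.

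For the proximal method with scalar stepsizes $t_k$, the answer is $\sum t_k=\infty$; see Güler [10] and Correa and Lemaréchal [7]. For matrix stepsizes $W_k$, only sufficient conditions seem to be known. Bonnans, Gilbert, Lemaréchal, and Sagastizábal [5] assume $\sum\lambda_{\min}(W_k)=\infty$ and a nonempty bounded solution set. Theorem 2.1 of [4], which builds on Wu [17], removes the assumption on $f$ when the condition numbers are bounded. Another approach requires summable changes of the metric [12], [6], and is still in current use [14]. Theorem 4.1(b) of [4] asserts that $\sum\lambda_{\min}(W_k)=\infty$ and boundedness of $\{W_k\}$ are enough. We shall see that they are not.

Our aim is to decide the question for each individual sequence $\{W_k\}$, with no assumption of boundedness, monotonicity, or commutativity.

Let $H$ be a real Hilbert space and $E=H^n$. An $n\times n$ matrix $W$ acts on $x=(x^1,\dots,x^n)\in E$ by $(Wx)^i=\sum_lW_{il}x^l$. The choice $H=R$ gives the usual setting. The choice $H=R^d$ covers blockwise stepsizes and left preconditioning of an $n\times d$ matrix variable. A statement is *dimension-free* if it holds for every $H$.

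Throughout, $f:E\to R\cup\{\infty\}$ is proper, lower semicontinuous, and convex, and $\partial_\varepsilon f$ is its $\varepsilon$-subdifferential. Given symmetric positive definite matrices $W_0,W_1,\dots$, put

$$\|x\|_k^2=\langle x,W_k^{-1}x\rangle,\qquad M_k=W_0+\dots+W_k .$$

The matrix $W_0$ serves only to measure the initial distance.

**Algorithm 1.** Fix $\sigma\in(0,1]$ and $x_0\in\operatorname{dom}f$. For $k=1,2,\dots$, find $\varepsilon_k\ge0$ and $g_k\in\partial_{\varepsilon_k}f(x_{k-1})$ such that

$$x_k=x_{k-1}-W_kg_k,\qquad f(x_k)\le f(x_{k-1})-\sigma\big(\varepsilon_k+\langle g_k,W_kg_k\rangle\big).\tag{1.1}$$

For $\sigma=1$, such an $\varepsilon_k$ exists exactly when $g_k\in\partial f(x_k)$, that is, when $x_k$ minimizes $f+\frac12\|\cdot-x_{k-1}\|_k^2$. We then call $\{x_k\}$ a *proximal sequence*.

More generally, suppose $x_k$ minimizes $\check f+\frac12\|\cdot-x_{k-1}\|_k^2$ for a convex model $\check f\le f$. We may then take $\varepsilon_k+\langle g_k,W_kg_k\rangle=f(x_{k-1})-\check f(x_k)$, so (1.1) compares the actual and predicted decreases. Thus Algorithm 1 includes serious steps of bundle methods, proximal gradient steps with sufficient decrease, and scaled gradient steps with the Armijo rule. The stepsize is absorbed in $W_k$.

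We prove that dimension-free convergence of $f(x_k)$ to $\inf f$ is equivalent to the existence of numbers $\theta_k\ge0$ with

$$\sum_{k=1}^\infty\theta_k=\infty,\qquad \sum_{k>j}\theta_k^2W_k^{-1}\preceq M_j^{-1}\quad\text{for all }j\ge0.\tag{1.2}$$

The speed of convergence is governed by the value of a concave program,

$$C_N=\max\Big\{\sum_{k=1}^N\log(1+\theta_k):\ \theta\ge0,\ \sum_{k=j+1}^N\theta_k^2\operatorname{tr}(W_k^{-1}M_j)\le1\ \ (0\le j<N)\Big\}.\tag{1.3}$$

The dimension-free worst-case relative error of $N$ proximal steps lies between $e^{-(n+6)C_N}$ and $e^{-C_N/n}$.

The positive results apply to each run separately, so $W_k$ may depend on the iterates. The lower bounds use nonsmooth functions, with $H=R^{nN}$ for $N$ steps and $H=\ell^2$ for an infinite run. We do not claim that (1.2) is necessary for a fixed finite-dimensional $H$ or for smooth objectives.

Section 2 proves the characterization and Section 3 the two-sided rate. Section 4 treats particular families of metrics and gives the counterexample to Theorem 4.1(b) of [4].

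## 2. Global Convergence

We call nonnegative numbers $\eta_1,\dots,\eta_N$ a *Hardy weight* if

$$\sum_{k=1}^N\eta_k^2\|y_{k-1}\|_k^2\le\|y_0\|_0^2+\sum_{k=1}^N\|y_k-y_{k-1}\|_k^2\qquad\text{for all }y_0,\dots,y_N\in E.\tag{2.1}$$

An infinite sequence is a Hardy weight if all its initial segments are. Expansion in an orthonormal basis shows that this property does not depend on $H\ne\{0\}$.

The first lemma turns (2.1) into decay of the function values. It uses exponential weights in the manner of Agmon [1]. Its proof is valid for bounded, boundedly invertible, positive self-adjoint operators $W_k$ on any Hilbert space $E$.

**Lemma 2.1.** *Let $\{x_k\}$ be generated by Algorithm 1 and let $\eta_1,\dots,\eta_N$ be a Hardy weight. Suppose that $f(z)\le f(x_N)$, and put $\Delta_k=f(x_k)-f(z)$ and $D=\|x_0-z\|_0$.*

(i) *If $\sigma=1$, then $\Delta_N\le(\Delta_0+D^2)\prod_{k=1}^N(1+\eta_k)^{-2}$.*

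(ii) *For any $\sigma$, $\Delta_N\le(\Delta_0+D^2)\prod_{k=1}^N\big(1+\frac\sigma2\min\{\eta_k,1\}\big)^{-2}$.*

*Proof.* Translate so that $z=0$. Put $e_k=\langle g_k,W_kg_k\rangle$ and $q_k=\langle g_k,x_{k-1}\rangle$. For $k\le N$ we have $\Delta_k\ge0$ and

$$q_k\ge\Delta_{k-1}-\varepsilon_k,\qquad \sigma(\varepsilon_k+e_k)\le\Delta_{k-1}-\Delta_k.\tag{2.2}$$

Given $\tau\in(0,1]$, let $\rho_0=1$, $\rho_k=(1+\tau\eta_k)\rho_{k-1}$, and $y_k=\rho_kx_k$. Then $y_k-y_{k-1}=\tau\eta_ky_{k-1}-\rho_kW_kg_k$, and (2.1) becomes

$$(1-\tau^2)\sum\eta_k^2\|y_{k-1}\|_k^2+2\tau\sum\eta_k\rho_k\rho_{k-1}q_k\le D^2+\sum\rho_k^2e_k .$$

Expanding $\|\eta_ky_{k-1}-(1+\tau)^{-1}\rho_kW_kg_k\|_k^2\ge0$ gives

$$\eta_k^2\|y_{k-1}\|_k^2\ge\frac{2\eta_k\rho_k\rho_{k-1}q_k}{1+\tau}-\frac{\rho_k^2e_k}{(1+\tau)^2}.$$

The last two inequalities yield

$$2\sum\eta_k\rho_k\rho_{k-1}q_k\le D^2+\frac2{1+\tau}\sum\rho_k^2e_k.\tag{2.3}$$

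(i) Take $\tau=1$. Then $\eta_k\rho_{k-1}=\rho_k-\rho_{k-1}$, and $q_k\ge\Delta_k+e_k$ by (2.2). Hence

$$\sum2\rho_k(\rho_k-\rho_{k-1})\Delta_k\le D^2+\sum(2\rho_k\rho_{k-1}-\rho_k^2)e_k\le D^2+\sum\rho_{k-1}^2(\Delta_{k-1}-\Delta_k).$$

Since $2\rho_k(\rho_k-\rho_{k-1})\ge\rho_k^2-\rho_{k-1}^2$, this telescopes to $\rho_N^2\Delta_N\le\Delta_0+D^2$.

(ii) Decreasing a Hardy weight preserves (2.1), so we may assume $\eta_k\le1$. Take $\tau=\sigma/2$. By (2.2) and (2.3),

$$2\sum\eta_k\rho_k\rho_{k-1}\Delta_{k-1}\le D^2+2\sum\rho_k^2(e_k+\varepsilon_k)\le D^2+\frac2\sigma\sum\rho_k^2(\Delta_{k-1}-\Delta_k).$$

Multiply by $\sigma/2$ and use $\rho_k^2-\rho_{k-1}^2\le\sigma\eta_k\rho_k\rho_{k-1}$. The result telescopes to $\rho_N^2\Delta_N\le\Delta_0+\sigma D^2/2$. □

The next lemma supplies Hardy weights. For $n=1$ it is the discrete form of Muckenhoupt's criterion [11]. The matrix case is closely related to the embedding theorem of Culiuc and Treil [8]. We give a direct proof with an explicit constant, using a trace estimate familiar from [9].

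We need the geometric mean $P\#Q$ of positive definite matrices [3, Chapter 4]. It is symmetric, is monotone in each argument, satisfies $P\#I=P^{1/2}$, and obeys $(TPT^\top)\#(TQT^\top)=T(P\#Q)T^\top$ for invertible $T$.

**Lemma 2.2.** *Let $V_1,\dots,V_N$ be positive semidefinite $n\times n$ matrices with $\sum_{k=j+1}^N\operatorname{tr}(V_kM_j)\le1$ for $0\le j<N$. Then, for all $y_0,\dots,y_N\in H^n$,*

$$\sum_{k=1}^N\langle y_{k-1},V_ky_{k-1}\rangle\le4n^2\Big(\|y_0\|_0^2+\sum_{k=1}^N\|y_k-y_{k-1}\|_k^2\Big).$$

*Proof.* We repeatedly use

$$Q\preceq\operatorname{tr}(P^{-1}Q)\,P\qquad(P\succ0,\ Q\succeq0).\tag{2.4}$$

Let $\Gamma(y)$ be the Gram matrix of the $n$ blocks of $y$. Thus $\langle y,Vy\rangle=\operatorname{tr}(V\Gamma(y))$, and $v^\top\Gamma(y)v=\|\sum_iv_iy^i\|^2$ for $v\in R^n$. Put $y_{-1}=0$ and $e_j=\|y_j-y_{j-1}\|_j^2$. By (2.4), $\Gamma(y_j-y_{j-1})\preceq e_jW_j$.

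We first show that

$$\Gamma(y_k)\preceq2n\sum_{j=0}^ke_j\,(M_j\#M_k).\tag{2.5}$$

This assertion is invariant under $y_j\mapsto Ty_j$, $W_j\mapsto TW_jT^\top$, so assume $M_k=I$. Put $L_j=M_j^{1/2}$, $L_{-1}=0$, and $w_j=\operatorname{tr}(L_j^{-1}W_j)$. Expanding $\operatorname{tr}(L_j^{-1}(L_j-L_{j-1})^2)\ge0$ gives $w_j\le2\operatorname{tr}(L_j-L_{j-1})$. Hence $\sum_{j\le k}w_j\le2n$. Also $W_j\preceq w_jL_j$ by (2.4). The triangle and Cauchy–Schwarz inequalities now give

$$v^\top\Gamma(y_k)v\le\Big(\sum_{j\le k}(e_jw_j\,v^\top L_jv)^{1/2}\Big)^2\le2n\sum_{j\le k}e_j\,v^\top L_jv,$$

which is (2.5).

Next put $c_{jj}=n$ and, for $i>j$,

$$c_{ji}=\operatorname{tr}\big(M_i^{-1}(M_j\#M_i-M_j\#M_{i-1})\big).$$

The differences here are positive semidefinite. By (2.4), $M_j\#M_k\preceq\sum_{i=j}^kc_{ji}M_i$.

The numbers $c_{ji}$ are invariant under the same transformations, so to estimate them we may assume $M_j=I$. With $L_i=M_i^{1/2}$, convexity of $L\mapsto\operatorname{tr}L^{-1}$ gives

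$$c_{ji}=\operatorname{tr}\big(L_i^{-2}(L_i-L_{i-1})\big)\le\operatorname{tr}L_{i-1}^{-1}-\operatorname{tr}L_i^{-1}\qquad(i>j).$$

Thus $\sum_{i\ge j}c_{ji}\le2n$. Combining these estimates with (2.5), we obtain

$$\sum_{k=1}^N\operatorname{tr}(V_k\Gamma(y_{k-1}))\le2n\sum_{j=0}^{N-1}e_j\sum_{i=j}^{N-1}c_{ji}\sum_{k=i+1}^N\operatorname{tr}(V_kM_i)\le4n^2\sum_{j=0}^{N-1}e_j.\qquad\square$$

For the converse, we build a convex function from the Lagrange multipliers of (1.3). Given numbers $\mu_j\ge0$, write

$$P_k=\sum_{j=0}^{k-1}\mu_jM_j,\qquad\pi_k=\operatorname{tr}(W_k^{-1}P_k)\qquad(k\ge1).\tag{2.6}$$

**Lemma 2.3.** *For each $N$ there are $\mu_0,\dots,\mu_{N-1}\ge0$ such that $\pi_1,\dots,\pi_N>0$ and*

$$\sum_{j<N}\mu_j\le\tfrac12C_N,\qquad\prod_{k=1}^N(1+\pi_k^{-1})\le e^{3C_N}.$$

*Proof.* Let $\theta$ solve (1.3). It remains optimal if $\theta\ge0$ is relaxed to $\theta_k>-1$ for all $k$, since the constraints depend only on $|\theta_k|$. The origin is strictly feasible, so there are multipliers $\mu_j\ge0$ with

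$$(1+\theta_k)^{-1}=2\theta_k\pi_k .$$

Hence $\pi_k>0$ and $1+\pi_k^{-1}=1+2\theta_k+2\theta_k^2\le(1+\theta_k)^3$. By complementary slackness,

$$\sum_j\mu_j=\sum_k\theta_k^2\pi_k=\frac12\sum_k\frac{\theta_k}{1+\theta_k}\le\frac12C_N.\qquad\square$$

As in convex interpolation arguments such as those of [15], we prescribe the iterates and subgradients first and then take a supremum of linear functions.

**Lemma 2.4.** *Let $1\le N\le\infty$. Suppose that $\mu_j\ge0$ $(0\le j<N)$, that all the corresponding $\pi_k$ are positive, and that*

$$K=\prod_{k=1}^N(1+\pi_k^{-1})(1+n\mu_{k-1})<\infty .$$

*Let $H=R^{nN}$, or $H=\ell^2$ if $N=\infty$. There are a nonnegative Lipschitz sublinear function $f$ on $H^n$ and a proximal sequence of $N$ steps such that $f(x_k)\ge1$ for all $k$, $f(x_0)+\|x_0\|_0^2\le K^2$, and*

$$\|g_k\|^2\le K^2\Big(\frac1{\lambda_{\min}(P_k)}+\sum_{j\ge k}\mu_j\operatorname{tr}M_j^{-1}\Big).\tag{2.7}$$

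*Proof.* All sums below are restricted to the available indices. We first find $a_k,b_k\in[1,K]$ satisfying

$$a_k=1+\sum_{l>k}\frac{b_l}{\pi_l},\qquad b_k=1+n\sum_{j\ge k}\mu_ja_j\qquad(k\ge0).\tag{2.8}$$

For finite $N$, start from $a_N=b_N=1$ and set

$$a_{k-1}=a_k+b_k/\pi_k,\qquad b_{k-1}=b_k+n\mu_{k-1}a_{k-1}.$$

This step multiplies $\max\{a_k,b_k\}$ by at most $(1+\pi_k^{-1})(1+n\mu_{k-1})$, which gives the bound $K$. For $N=\infty$, the solutions of the truncated systems increase with the truncation index and are bounded by $K$. Their limits satisfy (2.8) by monotone convergence. In both cases $\{a_k\}$ is decreasing.

Regard an element of $H^n$ as a square-summable family $x=(x[j])_{0\le j<N}$ of $n\times n$ matrices. The inner product is $\sum_j\operatorname{tr}(x[j]^\top y[j])$, and $W_k$ multiplies every $x[j]$ on the left. Writing $\vee$ and $\wedge$ for maximum and minimum, define

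$$x_i[j]=\sqrt{\mu_j}\;a_{i\vee j}\,M_{i\wedge j}M_j^{-1/2},$$

$$g_k[j]=\begin{cases}\sqrt{\mu_j}\,(b_k/\pi_k)\,W_k^{-1}M_j^{1/2},&j<k,\\[2pt]-\sqrt{\mu_j}\,a_j\,M_j^{-1/2},&j\ge k.\end{cases}$$

Component $j$ is driven by a constant subgradient until time $j$, and afterwards shrinks along its own ray. These families are square-summable, because $\sum\mu_j<\infty$ and $M_j\succeq M_0$. Substitution shows that $x_k=x_{k-1}-W_kg_k$. Moreover,

$$\operatorname{tr}(W_k^{-1}P_kW_k^{-1})\le\pi_k\operatorname{tr}W_k^{-1}\le\pi_k^2/\lambda_{\min}(P_k),$$

which proves (2.7). Since $\pi_1>0$, we have $P_k\succeq\mu_0M_0\succ0$. Thus $\{g_k\}$ is bounded, and

$$f(x)=\max\Big\{0,\ \sup_k\langle g_k,x\rangle\Big\}$$

is nonnegative, Lipschitz, and sublinear.

To evaluate $f(x_i)$, put

$$u_{ij}=na_i-a_{i\vee j}\operatorname{tr}(M_j^{-1}M_{i\wedge j}).$$

Then $u_{ij}\ge0$, with equality for $j\le i$. Direct calculation gives

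$$\langle g_k,x_i\rangle=\frac{b_k}{\pi_k}\sum_{j<k}\mu_ja_{i\vee j}\operatorname{tr}(W_k^{-1}M_{i\wedge j})-\sum_{j\ge k}\mu_ja_j(na_i-u_{ij}).$$

Since $a_{i\vee j}\le a_i$ and $M_{i\wedge j}\preceq M_j$, the first term is at most $a_ib_k$, with equality if $k\le i+1$. By (2.8),

$$\langle g_k,x_i\rangle\le a_i+\sum_{j\ge k}\mu_ja_ju_{ij}\le a_i+\sum_{j\ge0}\mu_ja_ju_{ij},$$

and both inequalities are equalities if $k\le i+1$. Therefore

$$f(x_i)=a_i+\sum_{j\ge0}\mu_ja_ju_{ij}\ge1,$$

and $f(x_i)=\langle g_i,x_i\rangle$ for $i\ge1$. As $f\ge\langle g_i,\cdot\rangle$, it follows that $g_i\in\partial f(x_i)$. So $\{x_i\}$ is a proximal sequence.

Finally,

$$\|x_0\|_0^2=\sum_j\mu_ja_j^2\operatorname{tr}(M_j^{-1}M_0)=\sum_j\mu_ja_j(na_0-u_{0j}).$$

Hence $f(x_0)+\|x_0\|_0^2=a_0b_0\le K^2$. □

**Theorem 2.1.** *For any sequence $\{W_k\}$ of symmetric positive definite $n\times n$ matrices, the following are equivalent.*

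(i) *For every $H$, every proper lower semicontinuous convex $f$ on $H^n$, and every $\sigma\in(0,1]$, each sequence generated by Algorithm 1 satisfies $f(x_k)\to\inf f$.*

(ii) *Every proximal sequence of every nonnegative Lipschitz sublinear function on $(\ell^2)^n$ is minimizing.*

(iii) *$C_N\to\infty$.*

(iv) *There are $\theta_k\ge0$ satisfying (1.2).*

(v) *There is a Hardy weight with $\sum\eta_k=\infty$.*

*If these conditions fail and $\lambda_{\min}(M_k)\to\infty$, then the counterexample to (ii) can be chosen with $g_k\to0$, so that the RT phenomenon occurs.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails. The sequence $\{C_N\}$ is nondecreasing, so it is bounded by some $C$. Take the multipliers of Lemma 2.3 for each $N$, and pass to a diagonal subsequence along which every $\mu_j$ converges. Each $\pi_k$ involves only finitely many multipliers, so the limits satisfy

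$$\sum_{j=0}^\infty\mu_j\le C/2,\qquad\pi_k>0,\qquad\prod_{k=1}^\infty(1+\pi_k^{-1})\le e^{3C}.$$

Lemma 2.4 with $N=\infty$ gives a proximal sequence with $f(x_k)\ge1>0=f(0)$. Thus (ii) fails.

If also $\lambda_{\min}(M_j)\to\infty$, first add a nonnegative summable sequence to $\{\mu_j\}$ so that $\sum\mu_j\lambda_{\min}(M_j)=\infty$. This can only increase the $\pi_k$, so Lemma 2.4 still applies. Now $\lambda_{\min}(P_k)\to\infty$, and (2.7) gives $g_k\to0$. This proves the last assertion.

Assume (iii). For $l\ge1$ choose $N_l$ with $C_{N_l}\ge2^l$, and let $\theta^{(l)}$ be a corresponding solution of (1.3), extended by zeros. Put $\theta=\sum_l2^{-l}\theta^{(l)}$. Then $\sum_k\theta_k\ge\sum_l2^{-l}C_{N_l}=\infty$. By Jensen's inequality,

$$\sum_{k>j}\theta_k^2\operatorname{tr}(W_k^{-1}M_j)\le1\qquad\text{for all }j .$$

In particular each $\theta_k$ is finite, and (2.4) gives (iv).

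Assume (iv). Lemma 2.2 with $V_k=\theta_k^2W_k^{-1}/n$ shows that $\eta_k=\theta_k/(2n^{3/2})$ is a Hardy weight. This proves (v).

Assume (v), and suppose that $f(z)<\lim_kf(x_k)$ for some $z$. Since $\sum\min\{\eta_k,1\}=\infty$, Lemma 2.1(ii) gives $f(x_N)\to f(z)$, a contradiction. Hence (i) holds. □

## 3. Convergence Rate

Let $\Omega_N$ be the least constant such that

$$f(x_N)-f(z)\le\Omega_N\big(f(x_0)-f(z)+\|x_0-z\|_0^2\big)\tag{3.1}$$

for every $H$, every $f$, every proximal sequence with the given metrics, and every $z$ with $f(z)\le f(x_N)$. For scalar stepsizes, worst-case bounds are given in [10] and, in exact form, in [15]. The following theorem covers all matrix sequences.

**Theorem 3.1.** *For all symmetric positive definite $n\times n$ matrices $W_0,\dots,W_N$,*

$$e^{-(n+6)C_N}\le\Omega_N\le e^{-C_N/n}.$$

*The lower bound holds even if $H=R^{nN}$, $f$ is polyhedral, and $z$ minimizes $f$.*

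*Proof.* Let $\theta$ solve (1.3). By Lemma 2.2 with $V_k=\theta_k^2W_k^{-1}$, the numbers $\theta_k/(2n)$ form a Hardy weight. Concavity gives

$$\log\Big(1+\frac{\theta_k}{2n}\Big)\ge\frac1{2n}\log(1+\theta_k),$$

so the upper bound follows from Lemma 2.1(i).

For the lower bound, apply Lemma 2.4 to the multipliers of Lemma 2.3. They give $K\le e^{(3+n/2)C_N}$. The resulting function is polyhedral and is minimized at $z=0$, and (3.1) forces $1\le\Omega_NK^2$. □

Consequently, (1.2) is also necessary and sufficient for an estimate of the form (3.1), with constants tending to zero, to hold uniformly over all finite-dimensional $H$.

The upper bound needs no minimizer. If $f^*=\inf f$ is finite, then every proximal sequence satisfies

$$f(x_N)-f^*\le\inf_z\Big\{f(z)-f^*+e^{-C_N/n}\big(f(x_0)-f^*+\|x_0-z\|_0^2\big)\Big\}.$$

## 4. Applications

We apply the characterization to:

- *metrics that are comparable with their predecessors;*
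- *metrics restricted only by eigenvalue bounds;*
- *decreasing blockwise stepsizes;*
- *the variable metric proximal methods of* [5].

**Example 4.1.** *A Matrix Form of the Abel–Dini Test*

The analyses in [17] and [4] rest on the Abel–Dini theorem: if $t_k>0$ and $\sum t_k=\infty$, then $\sum t_k/(t_0+\dots+t_k)=\infty$. The corresponding matrix series gives a simple affine-invariant test.

**Theorem 4.1.** *The conditions of Theorem 2.1 hold if $\sum_k\lambda_{\min}(M_k^{-1}W_k)=\infty$. In particular, they hold if there are $c>0$ and $t_k>0$ with $\sum t_k=\infty$ and $W_j/t_j\preceq cW_k/t_k$ for all $j\le k$.*

*Proof.* Put $\theta_k=\lambda_{\min}(M_k^{-1}W_k)$ for $k\ge1$. Then $W_k\succeq\theta_kM_k$ and $M_{k-1}\preceq(1-\theta_k)M_k$. Therefore

$$\theta_k^2W_k^{-1}\preceq\theta_kM_k^{-1}\preceq M_{k-1}^{-1}-M_k^{-1}.$$

Summation gives (1.2). Under the second hypothesis, $\theta_k\ge t_k/(c(t_0+\dots+t_k))$, and the Abel–Dini theorem applies. □

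The choice $t_k=\lambda_{\min}(W_k)$ covers bounded condition numbers with $\sum\lambda_{\min}(W_k)=\infty$. The choice $t_k=1$ covers the quasi-Fejér condition $(1+\nu_k)W_{k+1}\succeq W_k$ with $\nu_k\ge0$ summable. As far as function values are concerned, both classical approaches are thus special cases of one test.

**Example 4.2.** *Prescribed Eigenvalue Bounds*

Let $0<\alpha_k\le\beta_k$ $(k\ge1)$ be arbitrary, take $W_0=I$, and put

$$A_k=\sum_{j=1}^k\alpha_j,\qquad B_k=1+\sum_{j=1}^k\beta_j,\qquad S_N=\sum_{k=1}^N\frac{\alpha_k}{\sqrt{A_kB_{k-1}}}.$$

Call a sequence of self-adjoint operators on a Hilbert space *admissible* if $\alpha_kI\preceq W_k\preceq\beta_kI$. No block structure is required.

**Theorem 4.2.**

(a) *Algorithm 1 generates minimizing sequences for all Hilbert spaces, all proper lower semicontinuous convex functions, and all admissible operators if and only if $S_\infty=\infty$.*

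(b) *Suppose that $\alpha_k\le1$ for all $k$. Then the least constant valid in (3.1) for all Hilbert spaces and all admissible operators lies between $e^{-40S_N}$ and $e^{-S_N/10}$.*

*Proof.* Let $k_0=0$, and let $k_{r+1}$ be the first $k$ with $B_k\ge4B_{k_r}$. If there is none, put $k_{r+1}=\infty$ and stop. Fix $N\le\infty$ and consider the nonempty sets

$$J_r=\{k:\ k_r<k\le k_{r+1},\ k\le N\}.$$

Put $h_r=B_{k_r}$, $s_r=\sum_{k\in J_r}\alpha_k<\infty$, and $U=\sum_r\sqrt{s_r/h_r}$. We have $h_{r+1}\ge4h_r$, and $h_r\le B_{k-1}<4h_r$ for $k\in J_r$. We claim that

$$S_N/2\le U\le4S_N.\tag{4.1}$$

Indeed,

$$\sqrt{A_k}-\sqrt{A_{k-1}}\le\alpha_k/\sqrt{A_k}\le2\big(\sqrt{A_k}-\sqrt{A_{k-1}}\big).$$

The right inequality shows that $J_r$ contributes at most $2\sqrt{s_r/h_r}$ to $S_N$. The left one gives

$$\sqrt{s_r}\le\sum_{k\in J_0\cup\dots\cup J_r}\alpha_k/\sqrt{A_k}.$$

Divide by $\sqrt{h_r}$ and sum over $r$. Since $\sum_{r'\ge r}h_{r'}^{-1/2}\le4B_{k-1}^{-1/2}$ for $k\in J_r$, we obtain (4.1).

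For the positive assertions, set $\theta_k=\alpha_k/\sqrt{s_rh_r}$ on $J_r$. Then $\sum\theta_k=U$. If $j+1\in J_r$, then

$$\sum_{k>j}\frac{\theta_k^2}{\alpha_k}\le\sum_{r'\ge r}\frac1{h_{r'}}\le\frac{16}{3B_j}.$$

Apply Lemma 2.2 with $n=1$, the scalar metrics $1,\beta_1,\beta_2,\dots$, and $V_k=3\theta_k^2/(16\alpha_k)$. Admissible operators satisfy $\|y\|^2/\beta_k\le\|y\|_k^2\le\|y\|^2/\alpha_k$. It follows that $\eta_k=\theta_k/5$ is a Hardy weight for them, with $\sum\eta_k\ge S_N/10$.

With $N=\infty$, Lemma 2.1(ii) gives sufficiency in (a). If $\alpha_k\le1$, then $\eta_k\le1$ and $(1+\eta_k)^{-2}\le e^{-\eta_k}$. Lemma 2.1(i) then gives the upper bound in (b).

For the negative assertions, take $n=2$. For $k_r<k\le k_{r+1}$, let $W_k=\operatorname{diag}(\alpha_k,\beta_k)$ if $r$ is even, and $W_k=\operatorname{diag}(\beta_k,\alpha_k)$ if $r$ is odd. In the position that carries $\alpha_k$ on $J_r$, the diagonal entry of $M_{k_r}$ is at least $3h_r/4$. The constraint $j=k_r$ in (1.3) therefore gives

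$$\sum_{k\in J_r}\theta_k^2/\alpha_k\le4/(3h_r).$$

By the Cauchy–Schwarz inequality and (4.1), $C_N\le2U/\sqrt3\le5S_N$ for every finite $N$. Theorems 2.1 and 3.1 complete the proof. □

For instance, let $\beta_k=1$ and $\alpha_k=(\log(k+2))^{-p}$ with $p\ge0$. The worst-case constant is $\exp(-\Theta((\log N)^{1-p/2}))$ for $p<2$ and $(\log N)^{-\Theta(1)}$ for $p=2$. For $p>2$ the RT phenomenon occurs in $\ell^2\times\ell^2$, although the condition numbers grow only like a power of $\log k$.

**Example 4.3.** *Two Blocks with Decreasing Stepsizes*

Monotonicity of the metrics does not prevent the RT phenomenon. Put $t_r=(r!)^{-4}$, and divide the iterations into phases $r=1,2,\dots$ of lengths $1/t_r$. In phase $r$, use $W_k=\operatorname{diag}(t_r,t_{r-1})$ if $r$ is odd, and $W_k=\operatorname{diag}(t_{r-1},t_r)$ if $r$ is even. Both stepsize sequences are nonincreasing, and each phase contributes $1$ to $\sum\lambda_{\min}(W_k)$.

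The block with the smaller stepsize in phase $r+1$ has accumulated a total stepsize $r^4$ during phase $r$. By the Cauchy–Schwarz inequality, any $\theta$ feasible in (1.3) has sum at most $r^{-2}$ over phase $r+1$. Hence $\{C_N\}$ is bounded, and Theorem 2.1 gives the RT phenomenon in $\ell^2\times\ell^2$.

**Example 4.4.** *The Variable Metric Proximal Methods of* [5]

Theorem 4.1(b) of [4] states that these methods are minimizing on $R^n$ when $\{W_k\}$ and the relaxation parameters are bounded and $\sum\lambda_{\min}(W_k)=\infty$. Exact proximal steps satisfy its hypotheses on the iteration, with relaxation parameter $1$. Its proof applies the descent inequality (1.5) of [4] with $t_k=1$, whereas that inequality was verified only for $t_k$ proportional to $\lambda_{\min}(W_k)$. The statement fails already in the plane.

**Theorem 4.3.** *Let $f(u,v)=\sqrt{u^2+v^2}-v$ on $R^2$. There are bounded symmetric positive definite matrices $W_k$ with $\sum\lambda_{\min}(W_k)=\infty$ and a proximal sequence such that $g_k\to0$ and $f(x_k)\downarrow1>0=\min f$.*

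*Proof.* Put $u_k=k^{1/5}$, $c_k=1+k^{-1/5}$, and

$$x_k=\Big(u_k,\ \frac{u_k^2-c_k^2}{2c_k}\Big),\qquad g_k=\nabla f(x_k)=\frac{2c_k}{u_k^2+c_k^2}\,(u_k,-c_k).$$

Then $f(x_k)=c_k$ and $\|g_k\|^2\sim4k^{-2/5}$. The vectors $d_k=x_{k-1}-x_k$ satisfy $\|d_k\|=O(k^{-3/5})$, and

$$e_k:=\langle g_k,d_k\rangle=c_{k-1}-c_k-\frac{(c_{k-1}u_k-c_ku_{k-1})^2}{c_{k-1}(u_k^2+c_k^2)}=\tfrac15k^{-6/5}+O(k^{-2}).$$

Discard finitely many terms so that $e_k>0$. Let $p_k$ be a unit vector orthogonal to $g_k$, and define

$$W_k=d_kd_k^\top/e_k+p_kp_k^\top .$$

Then

$$\operatorname{tr}W_k=1+\|d_k\|^2/e_k=O(1),\qquad\det W_k=e_k/\|g_k\|^2\sim k^{-4/5}/20 .$$

Thus the $W_k$ are positive definite and bounded, and $\lambda_{\min}(W_k)\ge\det W_k/\operatorname{tr}W_k$ is not summable. Since $W_kg_k=d_k$, the sequence $\{x_k\}$ is proximal. □

For exact proximal steps, the statement in [4] becomes true if its hypotheses on the metrics are replaced by (1.2), or by $S_\infty=\infty$ with $\alpha_k=\lambda_{\min}(W_k)$ and $\beta_k=\|W_k\|$. Two questions are left open here: the exact condition on an individual sequence $\{W_k\}$ when $H$ has a fixed finite dimension, and the best dependence on $n$ in Theorem 3.1.
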